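# A Sharp Smoothness Threshold for Well-Conditioned Generalized Histograms

Claude

*Autonomous unpublished manuscript*

**Abstract**

The weights of the optimal generalized histogram of order $m$ solve a linear system whose condition number grows like $(\pi/2)^{2m}$. We ask whether this growth can be avoided by replacing the B-spline kernel with another density having the same support and approximation order. If the density must have $\lfloor\alpha m\rfloor$ continuous derivatives, the answer changes at an explicit constant $\alpha_*=0.5253\ldots$ For $\alpha<\alpha_*$ the best condition number stays bounded as $m\to\infty$, and for $\alpha=1/2$ it is eventually below 95. For $\alpha_*<\alpha<1$ it grows exponentially, and we find the exact rate. Below the threshold, and for large $m$, a bounded condition number is also compatible with a smaller asymptotic mean integrated squared error than that of the B-spline.

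**Key-words:** Condition number, generalized histogram, saddlepoint approximation, splines, Toeplitz matrix, weighted polynomials.

**JEL Classification:** C13, C14.

## 1 Introduction

Suppose that $X_1,\dots,X_n$ are independent observations from a density $f$, and let $c_j$, $j\in\mathbb Z$, be a grid with spacing $h$. Given a density $K$, put $K_h(x)=K(x/h)/h$. Delicado and del Río (1999) estimate $f$ by
$$f_n^K(x)=\sum_j w_jK_h(x-c_j).$$
They show that an empirical version of the integrated squared error is minimized when
$$Mw=b,\qquad M_{jl}=\int K(t-j)K(t-l)\,dt,\qquad b_j=\frac1n\sum_{i=1}^nK\Big(\frac{X_i-c_j}{h}\Big).\tag{1}$$
Their *optimal generalized histogram* uses the B-spline $K=K^m$, the $m$-fold convolution of the uniform density on $[-\frac12,\frac12]$. Each observation then enters $m$ of the sums $b_j$, and the bias is of order $h^m$.

For the histogram, $M$ is the identity. Its condition number is $3$ for $m=2$, $7.5$ for $m=3$, and asymptotically $\frac12(\pi/2)^{2m}$. At $m=44$ it is close to $10^{17}$. This is the order at which Delicado and del Río report non-real roots for the characteristic polynomial of (1). That polynomial is an Euler–Frobenius polynomial, whose roots are always real (Schoenberg, 1973), so rounding error is the likely cause. It is natural to wonder whether such ill-conditioning is inherent in building an accurate estimator from short, smooth densities.

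Earlier work treats neighbouring questions. Within a fixed spline space, B-splines are optimally stable for evaluation among nonnegative bases (Peña, 1997). If the space is allowed to change, the functions with the support and approximation order of $K^m$ are the combinations of $K^m$ and its derivatives (Ron, 1990; Blu, Thévenaz and Unser, 2001). Blu *et al.* minimize the asymptotic error constant in this class. They also discuss its Lagrange interpolating members, which take negative values for $m\ge3$ and are at most continuous. To our knowledge, the best conditioning attainable in the class under a positivity or smoothness requirement has not been determined.

We show that positivity is no obstacle, and that smoothness becomes one when slightly more than $m/2$ derivatives are demanded. The threshold is located with the classical theory of weighted polynomials (Mhaskar and Saff, 1985; Saff and Totik, 1997). That theory controls the Fourier transform of the kernel, but not the sign of the kernel. The main new step is Proposition 3, which supplies a single density able to absorb the negative parts produced by the approximation.

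Section 2 describes the competing kernels, and Section 3 gives the threshold. Section 4 deals with the error of the resulting estimators, and Section 5 contains some closing remarks. All proofs are in the Appendix.

## 2 A Family of Kernels with Minimal Support

Write $\hat K(\xi)=\int K(t)e^{-i\xi t}dt$ and $S(\xi)=\sin(\xi/2)/(\xi/2)$, so that $K^m$ has transform $S^m$. A *generator of order $m$* is a real square integrable function $K$ that vanishes outside $[-m/2,m/2]$ and satisfies
$$\hat K^{(r)}(2\pi j)=0,\qquad j\in\mathbb Z\setminus\{0\},\quad 0\le r<m.$$
These are the conditions of Strang and Fix (1973) for approximation of order $h^m$. The following facts are known.

**Proposition 1**

*(i) The generators of order $m$ are the real functions with $\hat K=qS^m$, where $q$ is a polynomial of degree less than $m$. They are piecewise polynomials of degree less than $m$, and $K\in C^s(\mathbb R)$ if and only if $\deg q\le m-s-2$.*

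*(ii) The spectrum of $M$ on $l^2$ is the range of*
$$A_K(\omega)=\sum_j|\hat K(\omega+2\pi j)|^2 .$$
*If the generator is a density, then $\sum_jK(t-j)=1$ almost everywhere and $\max A_K=1$.*

We call $\deg q$ the *index* of $K$. The condition number of $M$ is $\kappa(K)=\max A_K/\min A_K$.

For densities this number has a direct interpretation. An error $e$ in the vector $b$ changes the estimator by a function with squared norm $e^{\rm T}M^{-1}e/h$. For the histogram this equals $e^{\rm T}e/h$. So $\kappa(K)$ is the worst amplification of errors relative to the histogram.

For $0\le\alpha<1$, let $\mathcal K_m(\alpha)$ be the set of generators of order $m$ that are densities and have $\lfloor\alpha m\rfloor$ continuous derivatives. It contains $K^m$ when $m$ is large. Define
$$\kappa_m(\alpha)=\inf\{\kappa(K):K\in\mathcal K_m(\alpha)\}.$$

## 3 Optimally Conditioned Generalized Histograms

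Consider the increasing function
$$\sigma(b)=2\sum_{j\ge1}\Big(\frac{2\pi j}{\sqrt{(2\pi j)^2-b^2}}-1\Big),\qquad 0\le b<2\pi,$$
and put
$$\alpha_*=1-\sigma(\pi)=1-2\sum_{j\ge1}\Big(\frac{2j}{\sqrt{4j^2-1}}-1\Big)=0.5253\ldots$$

**Theorem 1**

*(i) If $0\le\alpha<\alpha_*$, then $\limsup_m\kappa_m(\alpha)<\infty$. Moreover, $\limsup_m\kappa_m(1/2)<95$.*

*(ii) If $\alpha_*\le\alpha<1$, and $a\in(0,\pi]$ solves $\sigma(a)=1-\alpha$, then*
$$\lim_{m\to\infty}\frac1m\log\kappa_m(\alpha)=I(\alpha):=2\int_a^\pi\operatorname{arccosh}(\pi/b)\,d\sigma(b).$$
*For such $\alpha$ and all $m\ge2$, every nonzero generator of order $m$ with $\lfloor\alpha m\rfloor$ continuous derivatives, nonnegative or not, satisfies $\kappa(K)\ge e^{mI(\alpha)}/3$.*

The rate $I(\alpha)$ increases from $0$ at $\alpha_*$ to the B-spline rate $2\log(\pi/2)$ as $\alpha\to1$. By the last assertion, allowing negative values would change neither the threshold nor the rate.

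### 3.1 A bound on the Fourier transform

Fix $a\in(0,3.2]$ and write $\sigma_a=\sigma(a)$. Note that $\sigma_a\le\sigma(3.2)=0.4956\ldots<1/2$. For complex $\xi$, let
$$u(\xi)=\log|S(\xi)|,\qquad G(\xi)=\int_0^a\operatorname{arccosh}\frac{|\xi-b|+|\xi+b|}{2b}\,d\sigma(b),\qquad U=u+G .$$
Lemma 1 in the Appendix shows that $U$ is zero on $[-a,a]$ and negative on the rest of the real line.

**Proposition 2** *If a generator of order $m$ has index at most $\sigma_am$, and $|\hat K|\le1$ on $[-a,a]$, then $|\hat K|\le e^{mU}$ everywhere.*

Thus a smooth kernel has almost no content at frequencies beyond $a$. When $a<\pi$, this makes $A_K(\pi)$ exponentially small.

### 3.2 Construction of nonnegative kernels

Let $D$ be the largest even integer not exceeding $\sigma_am$, and put
$$W(y)=m\,u(iy)+\frac D{\sigma_a}G(iy),\qquad Z(t)=\inf_{y\ge0}\,(1+y)e^{W(y)-y|t|}.$$
The function $Z$ plays the role of a Chernoff bound for generators of index at most $D$. The next result says that one density nearly attains this bound at all points at once.

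**Proposition 3** *Let $0<a\le3.2$ and $\eta>0$. For all large $m$ there is an even density $F$ which is a generator of order $m$ and index at most $D$, and which satisfies $F\ge e^{-\eta m}Z$ on $\mathbb R$.*

The B-splines spread out as $m$ grows. In contrast, Proposition 3 lets us build kernels that converge to a fixed density.

**Proposition 4** *Let $\varphi$ be a continuous even density whose transform vanishes outside $[-\tau,\tau]$, with $\tau<3.2$, and let $0\le\alpha<1-\sigma(\tau)$. For large $m$ there are even kernels $K_m\in\mathcal K_m(\alpha)$ such that $K_m\to\varphi$, $\hat K_m\to\hat\varphi$ and $A_{K_m}\to A_\varphi$, all uniformly.*

**Example 1.** Take $\pi<\tau<3.2$, and let $\psi(x)=\pi^{-1/2}\{x(\tau-x)\}^{-1/4}$ on $(0,\tau)$ and $\psi=0$ elsewhere. Since $\int\psi^2=1$, the function $\hat\varphi(\omega)=\int\psi(x)\psi(x+\omega)dx$ is the transform of an even density. Bounding the factors $\tau-x$ and $x+\omega$ by $\tau$ gives
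$$\hat\varphi(\omega)\ge\pi^{-1}B(\tfrac34,\tfrac34)\,(1-\omega/\tau)^{1/2},\qquad0\le\omega\le\tau,$$
where $B(\frac34,\frac34)=1.6944\ldots$ is a value of the beta function. Hence, for $0\le\omega\le2\pi$,
$$A_\varphi(\omega)\ge\hat\varphi(\omega)^2+\hat\varphi(2\pi-\omega)^2\ge2\pi^{-2}B(\tfrac34,\tfrac34)^2(1-\pi/\tau)>0 .$$
As $\tau\uparrow3.2$, this bound tends to $0.01061\ldots>1/95$.

## 4 Asymptotic Behaviour of the Estimators

Let the density $K$ be a generator of order $m$ with $\kappa(K)<\infty$, and let $f$ have $m$ square integrable weak derivatives. For fixed $m$, as $n\to\infty$ and $h\to0$,
$$\mathrm{MISE}(f_n^K)\sim\frac1{nh}+\beta(K)\,h^{2m}\int(f^{(m)})^2,\qquad\beta(K)=\sum_{j\ne0}\frac{|q(2\pi j)|^2}{(2\pi j)^{2m}}.\tag{2}$$
The bias constant is the one used by Blu *et al.* (2001), and the Appendix recalls the derivation. Let $\mathrm{AMISE}(K)$ be the minimum over $h$ of the right side of (2). It has order $n^{-2m/(2m+1)}$, and it depends on $K$ only through the factor $\beta(K)^{1/(2m+1)}$.

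Blu *et al.* showed that $K^m$ does not minimize $\beta$ in general. It turns out that accuracy and conditioning can be improved together.

**Theorem 2** *Let $0\le\alpha<\alpha_*$ and $\vartheta>0$. There is a constant $C(\alpha,\vartheta)$ such that, for all large $m$, some $K\in\mathcal K_m(\alpha)$ satisfies*
$$\kappa(K)\le C(\alpha,\vartheta)\qquad\text{and}\qquad\mathrm{AMISE}(K)\le\vartheta\,\mathrm{AMISE}(K^m)$$
*for every density $f$ with $m$ square integrable weak derivatives.*

## 5 Conclusions

The kernel $K^m$ combines positivity, minimal support and maximal smoothness. The first two properties can be kept, along with more than half of the derivatives, while the condition number of (1) remains bounded.

Our constructions are asymptotic in $m$. We have not estimated the order from which they improve on $K^m$, and for the small orders used in practice the B-spline system is already harmless. Theorem 2 compares leading terms, not risks at a given sample size. The constant 95 is not claimed to be optimal. At $\alpha=\alpha_*$ the growth is subexponential, but we do not know whether $\kappa_m(\alpha_*)$ is bounded.

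## Appendix: Proofs

Throughout, $\xi=x+iy$ and $Y=1+|y|$. The positive constants $c,C$ may change from line to line. They may depend on fixed parameters such as $a,\tau,\varepsilon,\rho$, but not on $m,k,t,\xi$.

We first record some properties of $G$. Let $\mu$ be the mixture, with respect to $d\sigma(b)$ on $(0,a)$, of the arcsine laws on $[-b,b]$. This representation of an equilibrium measure is that of Buyarov and Rakhmanov (1999). The measure $\mu$ is symmetric, has mass $\sigma_a$, and has a density bounded away from zero on compact subsets of $(-a,a)$. The integrand defining $G$ is the Green function of the complement of $[-b,b]$, so
$$G(\xi)=\int\log|1-\xi/s|\,d\mu(s)=\tfrac12\int\log|1-\xi^2/s^2|\,d\mu(s).\tag{3}$$
From its definition, $G$ is continuous, nonnegative and increasing in $|x|$ and in $|y|$, and $|\xi|\le a\,e^{G(\xi)/\sigma_a}$. The function $G(iy)=\int_0^a\operatorname{arcsinh}(y/b)\,d\sigma(b)$ is strictly increasing and concave for $y\ge0$, and vanishes at zero.

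**Lemma 1** *We have $U=0$ on $[-a,a]$, and*
$$U(x)=-\int_a^{|x|}\operatorname{arccosh}(|x|/b)\,d\sigma(b),\qquad a\le|x|<2\pi.$$
*If $|\xi|\ge5.5$ and $|y|\le1$, then*
$$e^{U(\xi)}\le2.04\cosh(y/2)\,|\xi|^{-1/2}<1.\tag{4}$$

*Proof.* For $0<z<s$,
$$\int_0^z\frac{2sb\,db}{(s^2-b^2)^{3/2}(z^2-b^2)^{1/2}}=\frac{2z}{s^2-z^2}.$$
Sum over $s=2\pi j$, $j\geq 1$, integrate over $z\in(0,x)$, and use $S(x)=\prod_{j\ge1}(1-x^2/(2\pi j)^2)$. This gives
$$\int_0^x\operatorname{arccosh}(x/b)\,d\sigma(b)=-u(x),\qquad0\le x<2\pi,$$
and the first two claims follow.

Since $U$ increases with $a$, it suffices to prove (4) for $a=3.2$. In the stated region $\operatorname{Re}\xi^2\ge a^2/2$, so $|\xi^2-s^2|\le|\xi|^2$ for $|s|\le a$. Also $\sigma(b)/b^2$ is increasing, because its power series has positive coefficients. By (3) and an integration by parts,
$$G(\xi)\le\sigma_a\log|\xi|+\int_0^a\log\frac2b\,d\sigma(b)\le\sigma_a\Big(\log|\xi|+\log\frac2a+\frac12\Big)\le\frac12\log|\xi|+0.015 .$$
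Now use $|S(\xi)|\le2\cosh(y/2)/|\xi|$. □

**Lemma 2** *Let $0<\varepsilon\le1/4$ and*
$$\Delta(x;y,y')=u(x+iy)-u(iy)+G(x+iy')-G(iy').$$
*There is $c>0$ such that $\Delta\le-c\log(1+x^2/Y^2)$ for all real $x$, whenever*

*(A) $y\ge4$ and $y'\ge y-1/4$, or*

*(B) $\max(|y|,\varepsilon/2)\le y'\le|y|+1$.*

*Proof.* Since $\Delta$ increases with $a$, take $a=3.2$. For $y,y'>0$, put $v=y/2$ and $w=x/2$. Then
$$u(x+iy)-u(iy)=\tfrac12\log\Big(1+\frac{\sin^2w}{\sinh^2v}\Big)-\tfrac12\log\Big(1+\frac{w^2}{v^2}\Big).\tag{5}$$
By (3), the triangle inequality and $\sigma_a<1/2$,
$$G(x+iy')-G(iy')\le\tfrac14\log(1+x^2/y'^2).\tag{6}$$

*Case (A).* With $X=x^2/y^2$ we have $\sin^2w\le\min(1,v^2X)\le(1+v^2)\log(1+X)$. Since $v\ge2$ and $y/y'\le16/15$,
$$\Delta\le\Big\{\frac{1+v^2}{2\sinh^2v}-\frac12+\frac14\Big(\frac{16}{15}\Big)^2\Big\}\log(1+X)\le-\frac1{40}\log(1+X).$$

*Case (B).* We first show that (5) increases with $v$. Its derivative is nonnegative exactly when
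$$\sin^2w\,\{(v\coth v-1)w^2+v^3\coth v\}\le w^2\sinh^2v .$$
This follows from $v\coth v-1\le v^2/3\le\frac13\sinh^2v$, from Lazarević's inequality $v^3\cosh v\le\sinh^3v$ (see Mitrinović, 1970), and from $(1+w^2/3)\sin^2w\le w^2$.

Hence $\Delta(x;y,y')\le\Delta(x;y',y')$. In view of case (A), it remains to treat $y=y'\in[\varepsilon/2,4]$, where $\Delta=U(\xi)-U(iy)$. There are three regions.

1. Suppose $|\xi|\le5.5$. In the upper half-plane, $U-y/2$ is the Poisson integral of its boundary values. Therefore
$$\Delta=\frac{2yx^2}{\pi}\int_a^\infty\frac{(3s^2-|\xi|^2)\,U(s)}{(s^2+y^2)\,|s^2-\xi^2|^2}\,ds\le-cx^2,$$
because $3a^2>5.5^2$ and $U(s)<0$ for $s>a$.

2. Suppose $|\xi|\ge5.5$ and $y\le1$. Then $U(\xi)<0\le U(iy)$, by (4).

3. Suppose $|\xi|\ge5.5$ and $1\le y\le4$. By (5) and (6),
$$e^{2\Delta}\le y\coth^2(y/2)/|\xi|\le(y+4/y)/5.5<1.$$

Finally, (5) and (6) give $\Delta\le C-\frac14\log(1+x^2)$ in this range of $y$. Continuity and compactness complete the proof. □

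**Discretization.** For even $k\ge2$, let $x_{k,1},\dots,x_{k,k}$ be the quantiles of $\mu/\sigma_a$ at the levels $(l-\frac12)/k$. They are distinct, nonzero and symmetric about zero. Put $p_0=1$ and
$$p_k(\xi)=\exp\Big(-\frac k{\sigma_a}\int\log|s|\,d\mu(s)\Big)\prod_{x_{k,l}>0}(x_{k,l}^2-\xi^2).$$
For any function $g$ of bounded variation on $[-a,a]$, the sum $\sum_lg(x_{k,l})$ differs from $(k/\sigma_a)\int g\,d\mu$ by at most the variation of $g$. In particular,
$$\log|p_k(\xi)|=\frac k{\sigma_a}G(\xi)+O(1),\tag{7}$$
uniformly in $k$ and in all $\xi$ at distance at least a fixed positive number from $[-a,a]$. Note also that $p_k(iy)>0$, and that $|p_k(x+iy)|$ increases with $|y|$.

Since $G(x+iy')\ge G(iy')$, Lemma 2 gives, for $0\le k\le D$ and in both cases (A) and (B),
$$|S(x+iy)|^m\,e^{(k/\sigma_a)G(x+iy')}\le e^{m\,u(iy)+(k/\sigma_a)G(iy')}\,(1+x^2/Y^2)^{-cm}.\tag{8}$$
Given $\eta>0$, we always choose $\varepsilon\le1/4$ with $G(i\varepsilon)\le\eta/2$. Concavity of $G(iy)$ and (8) then yield, for $y\ge0$ and large $m$,
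$$|S(\xi)|^m\,e^{(D/\sigma_a)G(\xi+i\varepsilon)}\le e^{\eta m/2}\,\frac{e^{W(y)}}{1+x^2/Y^2}.\tag{9}$$
Bounds on horizontal lines are transferred to the $t$ axis by the inversion formula
$$H(t)=\frac{e^{-yt}}{2\pi}\int\hat H(x+iy)e^{ixt}\,dx.\tag{10}$$

**Proposition 1:** For a generator, $q=\hat K/S^m$ is entire. Outside the unit discs centred at the points $2\pi j$ we have $|\sin(\xi/2)|\ge ce^{|y|/2}$, while $|\hat K|\le Ce^{m|y|/2}$. By the maximum principle, $q(\xi)=O(|\xi|^m)$, so $q$ is a polynomial. Its degree is less than $m$ because $\hat K\in L^2$. The converse is immediate. Thus $K$ is a combination of derivatives of $K^m$, the highest having order $\deg q$, and this gives (i).

The function $A_K$ is the symbol of the Toeplitz matrix $M$, and
$$A_K(\omega)=\int_0^1\Big|\sum_jK(t+j)e^{-ij\omega}\Big|^2dt.$$
For a density, the periodic function $\sum_jK(t+j)$ has the Fourier coefficients of the constant one. So $A_K\le A_K(0)=1$. □

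**Proposition 2:** The function $\log|q|-mG$ is subharmonic outside $[-a,a]$ and bounded above near infinity. It is nonpositive on $[-a,a]$, where $G=-u$. The maximum principle shows that it is nonpositive everywhere. □

**Proposition 3:** For $k=0,2,\dots,D$, define real generators $F_k^\pm$ with unit integral by
$$\hat F_k^\pm(\xi)=S(\xi)^m\,p_k(\xi\pm i\varepsilon)/p_k(i\varepsilon).$$
They satisfy $F_k^-(t)=F_k^+(-t)$. We take $F$ to be the average of these $D+2$ functions. It is even, so we only consider $t\ge0$. We may also assume $t<m/2$, since $F$ and $Z$ both vanish for $t\ge m/2$.

*Saddlepoint estimate.* We follow the method of Daniels (1954), applied here to functions that are not known to be positive. Let $H$ be either $F_k^+$ with $y\ge-\varepsilon/2$, or $F_k^-$ with $y\ge4$. Put $\Lambda(z)=\log\hat H(iz)$. By (7) and (8),
$$|\hat H(x+iy)|\le Ce^{\Lambda(y)}(1+x^2/Y^2)^{-cm}.\tag{11}$$

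Up to a constant, $\Lambda(z)$ is the sum of $m\log\{\sinh(z/2)/(z/2)\}$ and the $k$ terms $\log(z\pm\varepsilon+ix_{k,l})$. The arguments of these last logarithms have real part at least $cY$. Direct differentiation therefore gives
$$|\Lambda^{(r)}(y-ix)|\le CmY^{-r},\qquad r=2,3,\quad|x|\le Y.$$
Consequently, for $|x|\le Y$,
$$\log\hat H(x+iy)=\Lambda(y)-ix\Lambda'(y)-\tfrac12x^2\Lambda''(y)+O(m|x|^3/Y^3).$$
Compare this with (11) at $x=\delta Y$, for a small fixed $\delta$. For large $m$ we obtain
$$cm/Y^2\le\Lambda''(y)\le Cm/Y^2 .\tag{12}$$
Thus $\Lambda'$ is increasing, and its limit at $+\infty$ is $m/2$.

Now take $t=\Lambda'(y)$ in (10) and substitute $x=Yw/\sqrt m$. After division by $e^{\Lambda(y)}$, the integrand is dominated by $C/(1+cw^2)$, by (11). On bounded sets it differs by $o(1)$ from a Gaussian function whose variance is bounded above and below. Hence, uniformly in $k$ and $y$,
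$$H(t)=(1+o(1))\frac{e^{\Lambda(y)-yt}}{\sqrt{2\pi\Lambda''(y)}}\ge\frac{cY}{\sqrt m}\,e^{\Lambda(y)-yt},\qquad t=\Lambda'(y).\tag{13}$$

Write $\Lambda_k$ for the function $\Lambda$ associated with $F_k^+$. By (13), $F_k^+$ is positive on $[\Lambda_k'(-\varepsilon/2),m/2)$. To the left of this interval we use (10) and (11) with $y=-\varepsilon/2$. The exponent is then at most $\Lambda_k(y)-y\Lambda_k'(y)$, which is at most $-cm$ by (12) and $\Lambda_k(0)=0$. So there is $c_1>0$ such that, for large $m$,
$$F_k^\pm\ge-e^{-c_1m}\quad\text{on }\mathbb R.\tag{14}$$

*The central range.* Put
$$t_k=\Lambda_k'(0)=\sum_l\frac{\varepsilon}{\varepsilon^2+x_{k,l}^2}.$$
By the quantile bound, $t_k=\gamma k+O(1)$ for a constant $\gamma>0$. Every $t\in[0,t_D]$ is therefore within a bounded distance of some $t_k$. By (12), $t=\Lambda_k'(y)$ for some $y=O(1/m)$, and (13) gives $F_k^+(t)\ge c/\sqrt m$. Together with (14), this shows that $F(t)\ge cm^{-3/2}$. Since $Z\le1$, the claim holds on $[0,t_D]$.

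*The tail.* Let $t_D\le t<m/2$, and write $t=\Lambda_D'(y)$ with $y\ge0$. All the values $F_k^+(t)$ are positive, because $\Lambda_k'(-\varepsilon/2)\le t_k-cm\le t_D$. We claim that
$$F_k^-(t)\ge-e^{-cm}F_D^+(t)\qquad\text{for all }k.\tag{15}$$

If $y\le c_1$, then $\Lambda_D(y)\ge0$ and (13) give $F_D^+(t)\ge cm^{-1/2}e^{-c_1m/2}$. So (15) follows from (14).

Next, by (12) on $[4,5]$, the function $\Lambda$ associated with $F_k^-$ has $\Lambda'(4)\le m/2-cm$. On the other hand, $t=\Lambda_D'(y)\ge m(1/2-1/y)$. Hence there is a constant $y_1$ such that, for $y\ge y_1$, (13) applies to $F_k^-$ at $t$. Then $F_k^-(t)>0$.

Finally, let $c_1\le y\le y_1$ and put $y'=\max(y,\varepsilon)\ge|y-\varepsilon|$. Monotonicity of $|p_k|$, together with (7) and (8), gives
$$|\hat F_k^-(x+iy)|\le\frac{C}{1+x^2/Y^2}\exp\Big[m\,u(iy)+\frac D{\sigma_a}\{G(iy')-G(i\varepsilon)\}\Big].$$
Again by (7),
$$\Lambda_D(y)=m\,u(iy)+\frac D{\sigma_a}\{G(iy+i\varepsilon)-G(i\varepsilon)\}+O(1).\tag{16}$$
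Since $y+\varepsilon-y'\ge\min(c_1,\varepsilon)$ and $y\le y_1$, the exponent in the previous display is at most $\Lambda_D(y)-cm$. Now (10) and (13) prove (15).

It follows that $F(t)\ge F_D^+(t)/(2D+4)$ for large $m$. Formula (16), which holds for all $y\ge0$, gives $\Lambda_D(y)\ge W(y)-\eta m/2-O(1)$. By (13),
$$F(t)\ge cm^{-3/2}e^{-\eta m/2}\,Ye^{W(y)-yt}\ge e^{-\eta m}Z(t).$$
In particular $F\ge0$, so $F$ is a density. □

**Proposition 4:** Choose $a\in(\tau,3.2]$ with $\sigma_a<1-\alpha$. For large $m$, every generator of index at most $D$ has $\lfloor\alpha m\rfloor$ continuous derivatives. Let $T(t)=\varphi(t)e^{-t^2/(4m)}\ge0$. Then
$$\hat T(\xi)=\sqrt{m/\pi}\int_{-\tau}^{\tau}\hat\varphi(s)e^{-m(\xi-s)^2}ds,\qquad|\hat T(\xi)|\le C\sqrt m\,e^{my^2-m(|x|-\tau)_+^2}.\tag{17}$$
Let $q$ be the polynomial of degree less than $D$ that interpolates $\hat T/S^m$ at the zeros of $p_D$. It is real and even, so $\hat E=qS^m$ defines an even generator $E$.

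Put $P=p_DS^m$ and $R_\rho=\{|x|\le a+\rho,\ |y|\le\rho\}$. For small $\rho$ and $\xi\notin\partial R_\rho$, Hermite's residue formula gives
$$\hat E(\xi)-\hat T(\xi)1_{R_\rho}(\xi)=\frac{P(\xi)}{2\pi i}\oint_{\partial R_\rho}\frac{\hat T(\zeta)}{P(\zeta)(\xi-\zeta)}\,d\zeta.\tag{18}$$

We show that $\hat T/P$ is exponentially small on the contour. There $|P|=e^{mU+O(1)}$, by (7). So, by (17), it suffices to show that
$$y^2-(|x|-\tau)_+^2-U(x+iy)<0\quad\text{on }\partial R_\rho.$$
If $|x|\le(a+\tau)/2$, then $|y|=\rho$. Since $|S|$ increases with $|y|$ and $U(x)=0$,
$$U(x+i\rho)\ge\tfrac12\int\log\Big(1+\frac{\rho^2}{(x-s)^2}\Big)d\mu(s)\ge c\rho,$$
with $c$ independent of the small number $\rho$. This exceeds $\rho^2$. On the rest of the contour, $(|x|-\tau)^2\ge(a-\tau)^2/4$, while $y$ and $U$ tend uniformly to zero with $\rho$. The inequality therefore holds for all small $\rho$.

Fix $\rho$ such that it holds for both $\rho$ and $3\rho$. Apply (18) with $R_{3\rho}$ when $\xi\in R_{2\rho}$, and with $R_\rho$ otherwise. This gives $|\hat E-\hat T1_{R_{2\rho}}|\le e^{-cm}|P|$ everywhere.

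For $y\ge0$ we have $|p_D(\xi)|\le|p_D(\xi+i\varepsilon)|$. So we can bound $|P|$ by (7) and (9), with $\eta$ smaller than the last constant $c$. Also, by (17), $|\hat T|\le e^{-cm}/(1+x^2)$ when $0\le y\le2\rho$ and $|x|>a+2\rho$. As $W\ge0$, there is $c_2>0$ such that, for large $m$ and all $y\ge0$,
$$\big|\hat E(x+iy)-\hat T(x+iy)1_{\{y\le2\rho\}}\big|\le e^{-c_2m}\frac{e^{W(y)}}{1+x^2/Y^2}.\tag{19}$$

Apply (10) to $E-T$ or to $E$, according to the value of $y$. Since $T\ge0$, in both cases
$$E(t)\ge-e^{-c_2m}\,Ye^{W(y)-y|t|}.$$
Optimizing over $y$ gives $E\ge-e^{-c_2m}Z$. Take $F$ from Proposition 3 with $\eta=c_2/2$. Then
$$K_m=\frac{E+e^{-c_2m/2}F}{\hat E(0)+e^{-c_2m/2}}$$
belongs to $\mathcal K_m(\alpha)$, and the denominator tends to one.

For the convergence, use the norm $\|H\|_*=\sup_\omega A_H(\omega)^{1/2}$. We have $\|F\|_*\le1$ by Proposition 1, and $\|E-T\|_*\to0$ by (19) at $y=0$. Also $\|T-\varphi\|_*\to0$, by (17) and the uniform continuity of $\hat\varphi$. Hence $\|K_m-\varphi\|_*\to0$. This implies the uniform convergence of $A_{K_m}$ and of $\hat K_m$. Finally, $0\le F\le1$, and $E-T$ and $T-\varphi$ tend uniformly to zero. So $K_m\to\varphi$ uniformly. □

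**Theorem 1:** The proof has three parts.

*Bounded condition numbers.* If $\alpha<\alpha_*$, there is $\tau\in(\pi,3.2)$ with $\alpha<1-\sigma(\tau)$. Apply Proposition 4 to the density of Example 1. We obtain $\kappa(K_m)\to1/\min A_\varphi<\infty$. For $\alpha=1/2$, any $\tau\in(\pi,3.2)$ is allowed, and the bound in Example 1 gives the constant 95.

*Lower bound in (ii).* Scale $K$ so that $\max A_K=1$, which implies $|\hat K|\le1$. Its index is at most $m-\lfloor\alpha m\rfloor-2\le\sigma_am$, so Proposition 2 applies. By Lemma 1, $2U(\pi)=-I(\alpha)$.

For odd $j\ge3$, the difference $U(j\pi)-U(\pi)$ increases with $a$. At $a=3.2$ it is at most $\log(2.04/\sqrt{j\pi})$, by Lemma 1. Therefore, for $m\ge2$,
$$A_K(\pi)\le2e^{-mI(\alpha)}\Big\{1+\sum_{j\ge3,\ j\text{ odd}}(1.33/j)^m\Big\}\le3e^{-mI(\alpha)}.$$

*Upper bound in (ii).* We now use the notation of Section 3 with any $a>0$ such that $\sigma_a<1-\alpha$. Fix $\eta>0$, and let $k$ be the largest even integer with $2k+1\le D$. Define a real odd generator $H$ of index at most $D$ by
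$$\hat H(\xi)=i\xi\,p_k(\xi+i\varepsilon)\,p_k(\xi-i\varepsilon)\,S(\xi)^m .$$
For $y\ge0$ we have $|p_k(\xi-i\varepsilon)|\le|p_k(\xi+i\varepsilon)|$ and $|\xi|\le a\,e^{G(\xi+i\varepsilon)/\sigma_a}$. Hence (7), (9) and (10) give $|H|\le e^{\eta m}Z$ for large $m$. With $F$ as in Proposition 3,
$$K=F+e^{-2\eta m}H\in\mathcal K_m(\alpha).$$

On the real line $\hat F$ is real and $\hat H$ is purely imaginary. So, by (7), for $|x|\le\pi$,
$$|\hat K(x)|\ge e^{-2\eta m}|\hat H(x)|\ge c|x|\,e^{-2\eta m+mU(x)}\ge c|x|\,e^{-2\eta m+mU(\pi)}.$$
For $|x|\le1/m$ we also have $|\hat K(x)|\ge\cos(1/2)$, because $K$ is a density on $[-m/2,m/2]$. It follows that
$$\kappa(K)\le Cm^2e^{4\eta m-2mU(\pi)}.$$
Let $m\to\infty$, then $\eta\to0$, and finally $\sigma_a\uparrow1-\alpha$. By Lemma 1, $-2U(\pi)\to I(\alpha)$. □

**Formula (2):** The mean of $f_n^K$ is the orthogonal projection $\Pi f$ of $f$ on the closed span of the functions $K_h(\cdot-c_j)$. The integrated variance is
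$$\frac1{nh}\,E\,Q\Big(\frac{X_1-c_0}{h}\Big)-\frac{\|\Pi f\|^2}n,\qquad Q(t)=\sum_{j,l}K(t-j)(M^{-1})_{jl}K(t-l).$$
The function $Q$ is bounded and periodic, with mean $(M^{-1}M)_{00}=1$. So the expectation tends to one as $h\to0$.

The part of $f$ with frequencies outside $[-\pi/h,\pi/h]$ has norm $o(h^m)$. For the remaining part, the squared projection error is (de Boor, DeVore and Ron, 1994)
$$\frac1{2\pi}\int_{|s|\le\pi/h}|\hat f(s)|^2\Big(1-\frac{|\hat K(hs)|^2}{A_K(hs)}\Big)ds .$$
The factor in parentheses, divided by $(hs)^{2m}$, is bounded and tends to $\beta(K)$. Dominated convergence gives (2). □

**Theorem 2:** For $j\ge1$, let $L_j=K^3+(2\pi j)^{-2}(K^3)''$. On the middle cell $K^3\ge1/2$ and $(K^3)''=-2$, while on the two outer cells $(K^3)''=1$. So $L_j$ is a density. Its transform
$$\hat L_j(\xi)=\{1-\xi^2/(2\pi j)^2\}S(\xi)^3$$
is positive on $[-\pi,\pi]$.

Fix an integer $N>(\pi/\vartheta)^2$ and a number $\alpha'$ with $\max(\alpha,1/2)<\alpha'<\alpha_*$. Let $K_{m-3N}\in\mathcal K_{m-3N}(\alpha')$ be given by Proposition 4 and Example 1, and put
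$$K=L_1*\cdots*L_N*K_{m-3N}.$$
This density is a generator of order $m$, with index $d\le(1-\alpha')m+O(1)$. For large $m$, therefore, $K\in\mathcal K_m(\alpha)$ and $d\le m/2$. On $[-\pi,\pi]$ its transform converges uniformly to the positive function $\hat\varphi\prod_j\hat L_j$. Hence $\kappa(K)$ stays bounded.

Write $\hat K=qS^m$. Then $q(2\pi j)=0$ for $1\le|j|\le N$, and $|q|\le(\pi/2)^m$ on $[-\pi,\pi]$. The Bernstein–Walsh inequality gives $|q(x)|\le(\pi/2)^m(2|x|/\pi)^d$ for real $|x|\ge\pi$. Thus
$$\beta(K)\le2\sum_{j>N}(4j)^{-2(m-d)}\le2N(4N)^{-m}.$$
Since $\beta(K^m)\ge2(2\pi)^{-2m}$,
$$\frac{\mathrm{AMISE}(K)}{\mathrm{AMISE}(K^m)}\le\big\{N(\pi^2/N)^m\big\}^{1/(2m+1)}\longrightarrow\frac\pi{\sqrt N}<\vartheta .$$
□
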